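\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Semidefinite Dimension of Line Spectral Estimation\\ from Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal made of $s$ off-grid frequencies can be recovered by atomic norm
minimization from $m\approx s\,\mathrm{polylog}(n)$ of its $n$ uniform samples,
drawn at random. The semidefinite program that does so has dimension $n+1$, and
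it has been proposed that this dimension can be brought down to the order of $m$.

We study how far it can be reduced, over \emph{all} semidefinite relaxations. For
$m\ge\log^2n$, every semidefinite representation of the partial atomic norm has
dimension $n^{1-o(1)}$. If the relaxation only has to be tight on typical
$s$-sparse signals, the answer depends on the oversampling. For $s$
super-polylogarithmic and $m$ subpolynomial in $n$, the least dimension is
$n^{1-o(1)}$ exactly when $m=s^{1+o(1)}$, and it is $n^{o(1)}$ exactly when
$m=s^{\omega(1)}$. The lower bounds are unconditional. The upper bounds come
from principal submatrices of Toeplitz matrices, and give exact recovery at
separation $5/n$.
\end{abstract}

\section{Introduction}

\subsection{Background on line spectral estimation}

In line spectral estimation one observes samples of
\begin{equation}\label{eq:model}
x^\star_t=\sum_{j=1}^s c_jz_j^t,\qquad z_j=e^{i2\pi f_j},\qquad
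t\in\llbracket0,n-1\rrbracket,
\end{equation}
and seeks the frequencies $f_j\in[0,1)$, which lie on no grid. Cand\`es and
Fernandez-Granda \cite{CFG} showed that a convex program finds them from all $n$
samples when they are separated by a constant multiple of $1/n$. Tang, Bhaskar,
Shah and Recht \cite{TBSR} showed that, for amplitudes with random phases, a
random set of $O(\max\{\log^2n,\,s\log s\log n\})$ samples suffices. The data can
thus be exponentially shorter than $n$, but their semidefinite program (SDP) keeps
dimension $n+1$. Sublinear algorithms such as \cite{PS} avoid this cost by
choosing structured sampling times.

\subsection{Notations}

The letters $C,c$ denote positive absolute constants that may change from line to
line, and $n$ is large. Trigonometric polynomials are written
$F=\sum_t\hat F(t)z^t$ with $z=e^{i2\pi f}$. The \emph{support} of $F$ is that of
$\hat F$, and $\|F\|_1,\|F\|_\infty$ are its norms on the circle. A matrix-valued
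function $H$ on $\{\pm1\}^d$ is identified with its multilinear extension
$\sum_S\hat H(S)\xi^S$, where $\xi^S=\prod_{i\in S}\xi_i$. We put
$T_\rho H(\xi)=H(\rho\xi)$ and $\|H\|_p=(\E\|H(\xi)\|_F^p)^{1/p}$, with $\xi$
uniform and $\|\cdot\|_F$ the Frobenius norm.

\subsection{Atomic norm minimization}

Let $\I\subseteq\llbracket0,n-1\rrbracket$ be the observed indices and
$y=x^\star_\I$. The partial atomic norm $\|\cdot\|_\B$ is the gauge of the convex
hull of the set $\B$ of atoms $b(f,\phi)=(e^{i(2\pi ft+\phi)})_{t\in\I}$. For a
finite set of integers $\J\supseteq\I$, consider
\begin{equation}\label{eq:sdp}
\min_{\lambda,\,u,\,x\in\mathbb{C}^\J}\ \lambda\quad\text{subject to}\quad
\begin{bmatrix}(u_{t-t'})_{t,t'\in\J}&x\\x^*&\lambda\end{bmatrix}\succeq0,
\quad u_0=\lambda,\quad x_\I=y.
\end{equation}
Its value is at most $\|y\|_\B$, with equality for
$\J=\llbracket0,n-1\rrbracket$ \cite{TBSR}.

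\section{Partial line spectral estimation}

\subsection{Problem statement}

Throughout, each index belongs to $\I$ independently with probability $m/n$, where
$\log^2n\le m\le n$. We identify $\mathbb{C}^\I$ with $\mathbb{R}^d$, $d=2|\I|$.
A \emph{relaxation of dimension $r$} is a set
\[
K=\{y:\ \mathcal{L}(y,v)\succeq0\text{ for some }v\}\supseteq\B,
\]
where $\mathcal{L}$ is a real affine map into the Hermitian $r\times r$ matrices.
The map may depend arbitrarily on $\I$ and $s$, and may have any number of
auxiliary variables $v$. Several blocks count for the sum of their dimensions. The
value of the relaxation at $y$ is the gauge $\|y\|_K\le\|y\|_\B$. It is
\emph{tight} on the signal \eqref{eq:model} if $\|y\|_K=\sum_j|c_j|$. Program
\eqref{eq:sdp} is a relaxation of dimension $|\J|+1$.

A \emph{random atom} has independent uniform $f$ and $\phi$. A \emph{random
$s$-sparse signal} is a sum of $s$ independent random atoms. Let $r^\star(\I,s)$
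be the least dimension of a relaxation that is tight on such a signal with
probability at least $1/2$. We measure oversampling by
\[
\beta=\log m/\log s.
\]

Ferreira Da Costa and Dai \cite{FD} asked whether the partial atomic norm has a
representation whose dimension is of order $m$. They proposed one of dimension
$m+1$, and derived from it poly-logarithmic recovery from random samples. Their
argument has a gap (Remark \ref{rem:gap}). Cosse \cite{Cosse} later took up the
compression of the SDP under random sub-sampling as an open problem. Small programs
are known for positive sources \cite{FC} and for the cyclic polytopes associated
with consecutive samples \cite{FSP}. For random sub-sampling we know of no
earlier lower bound polynomial in $n$, and of no proven tight relaxation of
dimension $n^{1-c}$.

\subsection{Contributions}

We address two questions.
\begin{itemize}
\item How large must an SDP be to \emph{represent} the partial atomic norm?
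\item How large must it be to be \emph{tight on sparse signals}?
\end{itemize}
The first answer is $n^{1-o(1)}$ (Theorem \ref{thm:norm}), so the program of
\cite{TBSR} is essentially optimal. For the second, suppose that
$\log s/\log\log n\to\infty$, that $m=n^{o(1)}$, and that $\beta>1$ is fixed.
Theorems \ref{thm:lower} and \ref{thm:upper} give, with probability $1-o(1)$,
\begin{equation}\label{eq:main}
\max\Big\{1-C\Big(1-\frac1\beta\Big),\ \frac c\beta\Big\}-o(1)
\ \le\ \frac{\log r^\star(\I,s)}{\log n}\ \le\
\min\Big\{1-c\Big(1-\frac1\beta\Big),\ \frac C{\log\beta}\Big\}+o(1).
\end{equation}

Section \ref{sec:lower} proves the lower bounds. It follows the approach of Lee,
Raghavendra and Steurer \cite{LRS}, who approximate positive semidefinite factors
by squares of low degree. The use of noise for this purpose appears in Kothari and
Lin \cite{KL} and in \cite{OAI}. The closest result is that of Pelleriti and
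Pokutta \cite{PP}, who obtain a bound $e^{\Omega(L)}$ from $L$-wise independence.
Our proof of Theorem \ref{thm:lower}(b) uses their test. Here $L$ is only of order
$\log n/\log m$, so that bound is $n^{o(1)}$. To go further we construct a square
root whose Fourier tail decays at a rate polynomial in the noise parameter (Lemma
\ref{lem:root}). We reach the exponent $1$ by expanding this root along each atom
(Proposition \ref{prop:width}).

Section \ref{sec:upper} proves the upper bounds. It turns the bucketing method of
Blum, Kalai and Wasserman \cite{BKW}, with the sample amplification of
Lyubashevsky \cite{Lyu}, into a sum-of-squares certificate. A division argument
then makes the certificate exact at the unknown frequencies. Section \ref{sec:app}
draws the consequences.

\section{Main results}\label{sec:lower}

\subsection{Random patterns and factorizations}

\begin{lem}[Typical patterns]\label{lem:typical}
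Let $L=\lfloor\log n/(2\log8m)\rfloor$. With probability $1-o(1)$ the set $\I$ is
\emph{typical}, meaning that $m\le d\le4m$ and that the following hold for a random
atom $b$ and its normalization $a=b/\sqrt{|\I|}\in\mathbb{R}^d$.
\begin{enumerate}
\item[(i)] For all $\ell\ge0$ and all vectors $h_S$ of a Hilbert space,
\[
\E\Big\|\sum_{|S|=\ell}a^Sh_S\Big\|^2\le
\frac{C^\ell}{\ell!}\Big(m^{-\ell/4}+\frac1n\Big)\sum_{|S|=\ell}\|h_S\|^2.
\]
\item[(ii)] A polynomial in at most $L$ of the pairs $(b_t,\bar b_t)$, of degree at
most $4$ in each pair, has the same mean as if the $b_t$ were independent and
uniform on the circle.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Bernstein's inequality on a net of frequencies gives, with probability $1-o(1)$,
$m/2\le|\I|\le2m$ and
$\|\sum_{t\in\I}z^t-\frac mn\sum_{t=0}^{n-1}z^t\|_\infty\le C\sqrt{m\log n}$.
Hence $\psi(f)=|\I|^{-1}\sum_{t\in\I}e^{i2\pi ft}$ satisfies
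$|\psi(f)|\le Cm^{-1/4}+2\min\{1,1/(2n|f|)\}$ for $|f|\le1/2$. It follows that
$\int|\psi|^\ell\le C^\ell(m^{-\ell/4}+1/n)$; for $\ell=1$ use
$\int|\psi|^2=1/|\I|$. By Schur's test this bounds the norm of the integral
operator with kernel $\langle a,a'\rangle^\ell$. That norm is the squared norm of
the map $\Theta\mapsto\langle\Theta,a^{\otimes\ell}\rangle$ from tensors to $L^2$.
The symmetric tensor representing $\sum a^Sh_S$ has squared norm
$\sum\|h_S\|^2/\ell!$, which proves (i).

For (ii) it suffices to exclude the relations $\sum w_tt=0$ among $\ell\le L$
elements of $\I$, with integers $0<|w_t|\le4$. Their expected number is at most
$\sum_{\ell\le L}8^\ell n^{\ell-1}(m/n)^\ell\le2n^{-1/2}$.
\end{IEEEproof}

In the rest of this section $\I$ is typical and $K$ is a relaxation of dimension
$r$. We replace $K$ by $K\cap(-K)$, which has dimension $2r$ and a gauge at least
as large, and put $R=2r+1$. The polar $K^\circ$ is then compact and symmetric, and
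$\|y\|_K=\max_{q\in K^\circ}\langle q,y\rangle$. The next lemma is the
factorization theorem of \cite{GPT}, rescaled in the manner of \cite{BDP}.

\begin{lem}[Factorization]\label{lem:fact}
There are positive semidefinite matrices $A(b)$ and $B(q)$, of a common dimension
at most $R$, such that for all $b\in\B$ and $q\in K^\circ$,
\[
1-\langle q,b\rangle=\tr A(b)B(q),\qquad \tr A(b)\le2,\qquad \tr B(q)\le R.
\]
\end{lem}
\begin{IEEEproof}
Restrict the matrix inequality to the affine hull of its feasible set and to the
smallest face containing its feasible values. It becomes strictly feasible, and
duality gives $1-\langle q,y\rangle=\tr Z\mathcal{L}(y,v)+\gamma$ there, with
$Z\succeq0$ and $\gamma\ge0$. Take $A=\mathcal{L}\oplus1$ and $B=Z\oplus\gamma$.

Compress to the span of the ranges of the $A(b)$. Since $\tr AB\le2$, the $B(q)$
are then bounded. Compress next to the span of their ranges, and let $B_0$
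maximize the determinant on their closed convex hull. Optimality gives
$\tr B_0^{-1}B\le R$. Replace $B$ by $B_0^{-1/2}BB_0^{-1/2}$ and $A$ by
$B_0^{1/2}AB_0^{1/2}$. All selections, here and below, can be taken semialgebraic
and hence measurable.
\end{IEEEproof}

\subsection{Smooth square roots}

\begin{lem}[Square root after noise]\label{lem:root}
Let $20\le\tau\le d$, $\epsilon=1/\log d$, $p=1+\epsilon$ and
$\rho=1/(30\tau\log d)$. Let $H$ map $\{\pm1\}^d$ to the positive semidefinite
$R\times R$ matrices. There is a rectangular matrix function $\Psi$ with
$\Psi^*\Psi=T_\rho H$ on $\{\pm1\}^d$ and, for every $k$,
\[
\sum_{|S|=k}\|\hat\Psi(S)\|_F^2\le(e/\tau)^kR^\epsilon\,(\E\tr H^p)^{1/p}.
\]
\end{lem}
\begin{IEEEproof}
We first treat one variable, with matrices $H_\pm$ of any dimension. Write
$H_\pm^{1/2}=P\pm Q$ and $H_0=(H_++H_-)/2=P^2+Q^2$, and set
\[
G=(1-\rho)\begin{bmatrix}H_0&0\\0&0\end{bmatrix}
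+\rho\begin{bmatrix}P\\\sqrt\tau Q\end{bmatrix}
\begin{bmatrix}P&\sqrt\tau Q\end{bmatrix}\succeq0,
\qquad V(\xi)=\begin{bmatrix}I\\\xi\tau^{-1/2}I\end{bmatrix}.
\]
Then $V(\xi)^*GV(\xi)=T_\rho H(\xi)$ for $\xi=\pm1$. We claim that
\begin{equation}\label{eq:step}
\tr G^p\le\tfrac12(\tr H_+^p+\tr H_-^p).
\end{equation}
Let $h(t)=\tr(H_0+tQ^2)^p-\tr H_0^p$. By convexity and monotonicity of
$\tr(\cdot)^p$, we have $\tr G^p\le\tr H_0^p+\rho h(\tau)$. Operator monotonicity
of $X^\epsilon$ gives $h'(\alpha t)\le\alpha^\epsilon h'(t)$ for $\alpha\ge1$, so
$h(\alpha t)\le\alpha^ph(t)$. Since $(p\tau/\epsilon)^p\le4e^2\tau\log d\le1/\rho$,
we get $\rho h(\tau)\le h(\epsilon/p)$. Thus $\tr G^p\le\tr Y^p$ for
$Y=H_0+(\epsilon/p)Q^2$.

For scalars $x,y\ge0$,
\[
\epsilon y^\epsilon(\sqrt x-\sqrt y)^2\le x^p-pxy^\epsilon+\epsilon y^p.
\]
Indeed, for $y=1$ and $x=v^2$ the difference is
$v(v^{1+2\epsilon}-(1+2\epsilon)v+2\epsilon)\ge0$. Both sides are sums of products
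$g_1(x)g_2(y)$. Expanding in eigenbases of $X\succeq0$ and $Y$ therefore gives
\[
\epsilon\tr Y^\epsilon(X^{1/2}-Y^{1/2})^2\le
\tr X^p-p\tr XY^\epsilon+\epsilon\tr Y^p.
\]
Average over $X=H_\pm$. The left side becomes at least
$\epsilon\tr Y^\epsilon Q^2=p\tr Y^\epsilon(Y-H_0)$. Rearranging gives
$\tr Y^p\le\frac12(\tr H_+^p+\tr H_-^p)$, and \eqref{eq:step} follows.

Now apply this construction to $\xi_1$ for each value of the other variables. Then
apply it to $\xi_2$ in the resulting function $G(\xi_2,\dots,\xi_d)$, and continue.
We end with one matrix $G\succeq0$ on
$\mathbb{C}^R\otimes(\mathbb{C}^2)^{\otimes d}$ with $\tr G^p\le\E\tr H^p$. By
linearity, $V(\xi)^*GV(\xi)=T_\rho H(\xi)$, where now
$V(\xi)=I\otimes\bigotimes_i(1,\xi_i\tau^{-1/2})^{\mathsf T}$.

Put $\Psi=G^{1/2}V$. Its weight at level $k$ is $\tau^{-k}\tr G\Pi_k$, where
$\Pi_k$ is a projector of rank $R\binom dk$. H\"older's inequality bounds
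$\tr G\Pi_k$ by $(Rd^k)^\epsilon(\tr G^p)^{1/p}$, and $d^\epsilon=e$.
\end{IEEEproof}

\subsection{Semidefinite representability of partial atomic norms}

\begin{prop}\label{prop:width}
Let $\xi$ be uniform on $\{\pm1\}^d$ and $\kappa\ge1$. If
$\E\|\xi\|_K\ge\kappa^{-1}\sqrt{m/\log n}$, then
\begin{equation}\label{eq:width}
r\ge n^{1-C\log(\kappa\log m)/\log m}.
\end{equation}
\end{prop}
\begin{IEEEproof}
Put $k=\lceil4\log n/\log m\rceil$. Then $L<k$, $2k\le\sqrt m$ and
$m^{-k/4}\le1/n$.

\emph{Step 1: a linear family of certificates.} Let $q(\xi)\in K^\circ$ attain
$\|\xi\|_K$, and let $W=\E\,q(\xi)\xi^{\mathsf T}$, so that $\tr W=\E\|\xi\|_K$.
By Pisier's theorem \cite{Pis}, the projection onto degree one has norm at most
$C\log d$ on $L^2(\{\pm1\}^d;X)$, for every normed space $X$ of dimension at most
$d$. Apply it to the span of $K^\circ$. The function
$\Lambda(\xi)=\|W\xi\|_{K^\circ}$ then has $0<\lambda:=\|\Lambda\|_2\le C\log d$.

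Let $H(\xi)=\Lambda(\xi)B(W\xi/\Lambda(\xi))$, with $H=0$ where $\Lambda=0$. Then
$\tr A(b)H(\xi)=\Lambda(\xi)-\langle W\xi,b\rangle$ and
$(\E\tr H^p)^{1/p}\le R\lambda$. Lemma \ref{lem:root} with $\tau=20$ gives
\begin{equation}\label{eq:psi}
\|\Psi(\xi)A(b)^{1/2}\|_F^2=T_\rho\Lambda(\xi)-\rho\langle W\xi,b\rangle,
\qquad\sum_U3^{|U|}\|\hat\Psi(U)\|_F^2\le2R^{1+\epsilon}\lambda.
\end{equation}

\emph{Step 2: expansion along an atom.} For small real $\theta$, average the
identity in \eqref{eq:psi} over independent signs with $\E\xi=\theta a$, and then
over the random atom $b$. Parseval's identity for the biased cube yields
\begin{equation}\label{eq:phi}
\|\Phi(\theta)\|^2=\sum_S(\rho\theta)^{|S|}\hat\Lambda(S)\,\E a^S
-\frac{\rho\theta\tr W}{\sqrt{2d}}.
\end{equation}
Here $\Phi(\theta)$ is the family, indexed by $S$ and square integrable in $b$,
\[
\Phi(\theta)_S=\pi_S(\theta)\sum_{S'\cap S=\emptyset}\theta^{|S'|}a^{S'}
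\hat\Psi(S\cup S')A(b)^{1/2},\qquad
\pi_S(\theta)=\prod_{i\in S}\sqrt{1-\theta^2a_i^2}.
\]
Since $a_i^2\le2/d$, Cauchy's estimate bounds the coefficient of $\theta^j$ in
$\pi_S$ by $2^{|S|/2}(2/d)^{j/2}$. Write $\Phi=\sum\Phi_i\theta^i$. Each $\Phi_i$
is a sum of $i+1$ terms, indexed by $j$ and $\ell=|S'|=i-j$. By Lemma
\ref{lem:typical}(i) and \eqref{eq:psi}, each term has squared norm at most
\[
4\Big(\frac2d\Big)^j\frac{C^\ell}{\ell!}\Big(m^{-\ell/4}+\frac1n\Big)
R^{1+\epsilon}\lambda.
\]
For $i\le2k$ we have $1/\ell!\le m^{j/2}/i!$. Consequently
\begin{equation}\label{eq:coef}
\|\Phi_i\|^2\le\frac{C^iR^{1+\epsilon}\lambda}{i!\,n}\qquad(k\le i\le2k).
\end{equation}

\emph{Step 3: truncation.} Define $\theta_0$ by
$\rho\theta_0\tr W/\sqrt{2d}=3\lambda$. Then
$\theta_0\le C\kappa\log^2m\sqrt{\log n}$. For $i>L$ this gives
$C^i\theta_0^{2i}/i!\le\Gamma^{2i}$, where $\Gamma=C'\kappa\log^3m$. We may assume
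$\Gamma\le m^{1/100}$, since \eqref{eq:width} is otherwise trivial. In particular
$\Gamma^{2k}\le n^{1/10}$.

With $\varphi_i=\theta_0^i\Phi_i/\sqrt\lambda$, identity \eqref{eq:phi} reads
\[
\Big\|\sum_i\varphi_iw^i\Big\|^2=\sum_i\alpha_iw^i-3w
\]
for small real $w$, where $0\le\alpha_0\le1$. By Lemma \ref{lem:typical},
$\alpha_i=0$ for $1\le i\le L$, and $|\alpha_i|\le\Gamma^i(m^{-i/8}+n^{-1/2})$ for
$i>L$. Hence $\sum_{i=1}^{2k}|\alpha_i|\le1$. By \eqref{eq:coef},
$\|\varphi_i\|\le\delta:=\Gamma^{2k}\sqrt{R^{1+\epsilon}/n}$ for $k\le i\le2k$.

Let $P(w)=\sum_{i<k}\varphi_iw^i$ and $M=\max_{i<k}\|\varphi_i\|$. In each degree
below $2k-1$, the coefficient of the polynomial $\|P(w)\|^2$ differs from that of
the series above by at most $2kM\delta$. Therefore
\[
0\le\|P(w)\|^2\le2-3w+4k^2M\delta\qquad(-1\le w\le1).
\]
Taking $w=1$ gives $4k^2M\delta\ge1$. The coefficients of a polynomial of degree
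less than $k$ are at most $C^k$ times its maximum on $[-1,1]$. So
$M^2\le C^kM\delta$, and the two inequalities force $\delta\ge C^{-k}$. Thus
$R^{1+\epsilon}\ge n(C\Gamma)^{-4k}$. If $R\le n$, then $R^\epsilon\le e^k$. In
either case \eqref{eq:width} follows.
\end{IEEEproof}

\begin{thm}[Dimension of the partial atomic norm]\label{thm:norm}
Let $\I$ be typical. Every relaxation with $\|\cdot\|_\B\le\kappa\|\cdot\|_K$
satisfies \eqref{eq:width}. In particular, every semidefinite representation of
the unit ball of $\|\cdot\|_\B$ has dimension at least $n^{1-C\log\log m/\log m}$.
\end{thm}
\begin{IEEEproof}
We have $\|\xi\|_\B\ge d/\max_{b\in\B}\langle\xi,b\rangle$. Hoeffding's inequality
on a net gives $\E\max_b\langle\xi,b\rangle\le C\sqrt{m\log n}$. By Jensen's
inequality, Proposition \ref{prop:width} applies with $C\kappa$ in place of
$\kappa$.
\end{IEEEproof}

\begin{rem}\label{rem:gap}
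Translating $\I$ leaves $\B$ unchanged, so Theorem \ref{thm:norm} also covers
patterns that contain $0$. It contradicts the representation of dimension $m+1$
stated in \cite[Theorem 2]{FD}. The proof there uses that a Toeplitz matrix whose
first row vanishes on $\I$ has a zero principal submatrix on $\I$. This fails for
$\I=\{0,1,3\}$, whose submatrix contains the lag $2$.
\end{rem}

\subsection{Relaxations that are tight on sparse signals}

\begin{thm}[Dimension needed for tightness]\label{thm:lower}
Let $\I$ be typical and $s\le m$. Suppose that $\E\|y\|_K\ge s/2$ for a random
$s$-sparse signal $y$, which holds if $K$ is tight with probability at least $1/2$.
Then
\begin{enumerate}
\item[(a)] $r\ge n^{1-C\log((m/s)\log m)/\log m}$;
\item[(b)] if $s\ge\log^{10}m$ and $m\le n^{1/10}$, then $r\ge n^{c/\beta}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a) Write $y=\sum_jb_j$. Let $g_j$ be standard Gaussians and $g$ a standard
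Gaussian vector of $\mathbb{R}^d$. Symmetry of the atoms and comparison of
covariances give
\[
\E\|y\|_K\le C\,\E\Big\|\sum_jg_jb_j\Big\|_K
\le C\,\E\Big\|\sum_jb_jb_j^{\mathsf T}\Big\|^{1/2}\,\E\|g\|_K.
\]
The matrix Chernoff bound \cite{Tropp} gives
$\E\|\sum b_jb_j^{\mathsf T}\|\le Cm\log m$. The contraction principle gives
$\E\|g\|_K\le C\sqrt{\log m}\,\E\|\xi\|_K$. So Proposition \ref{prop:width} applies
with $\kappa=C(m/s)\log m$.

(b) Put $D=\lfloor L/4\rfloor\ge c\log n/\log m$ and $Z=C\sqrt{s\log m}$. By
Hoeffding's inequality, the event $\mathcal{E}$ that $\eta=y/Z$ lies in $[-1,1]^d$
has probability at least $3/4$. Since $\|y\|_K\le s$, we get
$\E1_\mathcal{E}\|y\|_K\ge s/4$. Let $q(y)\in K^\circ$ attain $\|y\|_K$, and define
\[
\tilde A(\xi)=\sum_{|S|\le2D}\xi^S\,\E[b^SA(b)],\qquad
\tilde B(\xi)=\sum_{|S|\le2D}\xi^S\,\E[1_\mathcal{E}\,\eta^SB(q(y))].
\]
For a rotation invariant variable $Y_1+iY_2$, the functions $1,Y_1,Y_2,Y_1Y_2$ are
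orthogonal. By Lemma \ref{lem:typical}(ii), the monomials $b^S$ with $|S|\le2D$ are
therefore orthogonal. So are the $\eta^S$, as one sees by expanding in the
independent atoms. All have $L^2$ norm at most $1$, because $\E|y_t|^4\le2s^2$.
Bessel's inequality gives $\|\tilde A\|_2\le2$ and $\|\tilde B\|_2\le R$.

Choose $\rho^2=16Z/s$ and $\tau=1/(30\rho\log d)$, so that
$cs^{1/8}\le\tau\le d$. Lemma \ref{lem:fact} and orthogonality give
\begin{equation}\label{eq:neg}
\E\tr(T_\rho\tilde A\;T_\rho\tilde B)=\mathbb{P}(\mathcal{E})
-\frac{\rho^2}{2Z}\E1_\mathcal{E}\|y\|_K\le-1.
\end{equation}

We now show that both factors are almost positive semidefinite. Let $F$ be
$\tilde A$ or $\tilde B$. If $\Psi$ has degree at most $D$, then
$\E\tr F\Psi^*\Psi\ge0$, because the multilinear extension of $\Psi^*\Psi$ is
positive semidefinite on $[-1,1]^d$. Apply Lemma \ref{lem:root} to the negative
part $H=(T_\rho F)_-$. By hypercontractivity \cite{OD}, level $k$ of the resulting
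$\Psi$ has $L^4$ norm at most $(9/\tau)^{k/2}\sqrt{R\|H\|_2}$. Writing
$\Psi_{\le D}$ for its truncation,
\[
\|H\|_2^2=-\E\tr F\Psi^*\Psi
\le\|F\|_2\,\|\Psi^*\Psi-\Psi_{\le D}^*\Psi_{\le D}\|_2
\le CR(9/\tau)^{D/2}\|F\|_2\|H\|_2.
\]
Splitting both factors of \eqref{eq:neg} into positive and negative parts now gives
$1\le CR^2(9/\tau)^{D/2}$. Hence $r\ge s^{cD}\ge n^{c/\beta}$.
\end{IEEEproof}

\section{Tightness of compressed relaxations}\label{sec:upper}

\subsection{Certifying that a polynomial is small}

Call a linear functional $\pE$ on polynomials \emph{$\J$-positive} if
$\pE|F|^2\ge0$ for every $F$ supported in $\J$. Such a functional obeys the
Cauchy--Schwarz inequality on these polynomials.

\begin{lem}[Squaring and decimating]\label{lem:small}
Let $n\le N\le n^{3/2}$, and let $t_1=0,t_2,\dots,t_M$ be a list of $M\ge2$
integers of modulus at most $N$. In each case below there is a set $\J_0\ni0$ such
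that the stated bound holds for every $\J_0$-positive $\pE$ and every real-valued
$H=\frac1M\sum_j\alpha_jz^{t_j}$ with $|\alpha_j|\le1$.
\begin{enumerate}
\item[(a)] Let $1\le\kappa\le M$. Then
$|\J_0|\le M+CNn^{-\log\kappa/(2\log M)}\log n$ and
$\pE H\le\kappa\|H\|_\infty\pE1$.
\item[(b)] Let $h\ge1$ be an integer, $\varepsilon\le1/4$,
$1/n\le\mu\le\varepsilon^{2^{h+2}}$, and $M\le\mu^{-A}$ for a constant $A$. Then
$|\J_0|\le(n^{1/h}/\mu)^{C_A}$, and $\pE H\le\varepsilon\pE1$ whenever
$\|H\|_\infty\le\mu$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
In both cases $\J_0$ will contain the $w$-fold sums of the list, for a power of two
$w$. If $\pE1=0$ then $\pE H=0$, so assume $\pE1=1$. Cauchy--Schwarz gives
$(\pE H^j)^2\le\pE H^{2j}$ for $j\le w$.

(a) Let $w$ be the least power of two with $M^w\ge n^{1/4}$, and let
$q=\lfloor\kappa^{2w}\rfloor$. Add to $\J_0$ the multiples of $q$ in $[0,2wN]$.
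Since $M^w\le\max\{M,\sqrt n\}$, the size is as stated. The sum of squares
$G(z)=\sum_{\omega^q=1}H(\omega z)^{2w}$ is a polynomial in $z^q$, bounded by
$q\|H\|_\infty^{2w}$. The Fej\'er--Riesz theorem in the variable $z^q$ gives
$(\pE H)^{2w}\le\pE G\le q\|H\|_\infty^{2w}$.

(b) Let $q=\lceil n^{2/h}/\mu\rceil$, and let $w$ be the least power of two with
$\mu^w\le q^{-2}$. Note that $2^h$ and $w$ are $O(\log n)$. Put
$\varepsilon_0=\varepsilon^w$ and $\varepsilon_{i+1}=\varepsilon_i^2/4$, so that
\begin{equation}\label{eq:eps}
\varepsilon_h\ge\varepsilon^{2^{h+1}w}\ge\mu^{w/2}>q^{-2}.
\end{equation}
We construct averages $F_i=M_i^{-1}\sum_{l\le M_i}\nu_l$, where each $\nu_l$ is
zero or a monomial of degree $2^iw$ in variables $\zeta_j,\bar\zeta_j$. Under the
substitution $\zeta_j=\alpha_jz^{t_j}$, each $\nu_l$ becomes a multiple of a power
of $z$. Its exponent does not depend on $\alpha$, and will be divisible by $q^i$.
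Zero terms are given the exponent $0$. Start from $F_0=(\frac1M\sum\zeta_j)^w$,
with each of its $M^w$ terms repeated $\lceil Cq^4\log n\rceil$ times.

Given $F_i$, divide its terms into $q$ classes $\mathcal{C}$ according to their
exponent modulo $q^{i+1}$. Put
$F_\mathcal{C}=M_i^{-1}\sum_{l\in\mathcal{C}}\nu_l$,
$\pi_\mathcal{C}=|\mathcal{C}|/M_i+1/q$ and
\[
G=\sum_\mathcal{C}|F_\mathcal{C}|^2/\pi_\mathcal{C}
=\sum_{l,l'}P_{ll'}\nu_l\bar\nu_{l'}.
\]
The matrix $P$ is symmetric and nonnegative, with row sums at most $1/M_i$. We
sparsify it, much as in derandomized squaring \cite{RV}. Draw
$M_{i+1}=\lceil C\varepsilon_{i+1}^{-2}M_i\log M_i\rceil$ independent terms, each
equal to $\nu_l\bar\nu_{l'}$ with probability $P_{ll'}$ and to zero with the
remaining probability. Let $F_{i+1}$ be their average and $\tilde P$ the matrix of
empirical frequencies. With positive probability,
\begin{equation}\label{eq:sparse}
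\|\tilde P-P\|\le\varepsilon_{i+1}/M_i,\qquad
\sup_{|\zeta_j|\le1}|F_{i+1}-G|\le q^{-2}/2.
\end{equation}
The first bound is the matrix Bernstein inequality \cite{Tropp}, for summands of
norm at most $1$ and variance at most $1/M_i$. The second is Hoeffding's inequality
on a net of $n^{CM}$ points, since $M_{i+1}\ge Cq^4M\log n$. Fix such a draw.

Add the exponents of all terms of $F_0,\dots,F_h$ to $\J_0$. We have
$M^w\le q^{4A}$, $\prod_{i\le h}\varepsilon_i^{-2}\le\varepsilon_h^{-4}\le q^8$ and
$(C_A\log n)^h\le q$. Hence $|\J_0|\le q^{C_A}$.

Suppose now that $\|H\|_\infty\le\mu$ and $\pE H>\varepsilon$, and make the
substitution. We claim that $\|F_i\|_\infty\le q^{-2}$ and
$|\pE F_i|\ge\varepsilon_i$ for all $i$. This holds for $F_0=H^w$. Assume it for
$i$. The sum $\sum|F_\mathcal{C}(z)|^2$ is the mean of $|F_i(\omega z)|^2$ over the
$q^{i+1}$-th roots of unity $\omega$. So $\|G\|_\infty\le q^{-3}$, and
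$\|F_{i+1}\|_\infty\le q^{-2}$ by \eqref{eq:sparse}. Since
$\sum\pi_\mathcal{C}=2$,
\[
\pE G\ge\sum_\mathcal{C}|\pE F_\mathcal{C}|^2/\pi_\mathcal{C}
\ge\varepsilon_i^2/2=2\varepsilon_{i+1}.
\]
The matrix $(\pE\nu_l\bar\nu_{l'})$ is positive semidefinite with trace at most
$M_i$, so \eqref{eq:sparse} gives $|\pE(F_{i+1}-G)|\le\varepsilon_{i+1}$. This
proves the claim.

The exponents of $F_h$ are multiples of $q^h\ge n^2$ of modulus at most
$2^hwN<n^2$. Thus $F_h$ is constant, and the claim contradicts \eqref{eq:eps}.
\end{IEEEproof}

\subsection{Exact dual certificates}

From now on $s\ge\log n$ and $m\ge Cs\log^2n$. The frequencies are fixed and
$5/n$-separated modulo $1$, and the $c_j\ne0$ have independent uniform phases. Put
$\Omega=\{z_1,\dots,z_s\}$ and $\Delta(f)=\min\{1,n\min_j|f-f_j|\}$, with distances
taken modulo $1$. We use the following known certificates.

\begin{prop}[{\cite{CFG}, \cite[Section IV]{TBSR}}]\label{prop:known}
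For all unimodular $\sigma_1,\dots,\sigma_s$ there is a polynomial $Q^\sharp$
supported in $\llbracket0,n-1\rrbracket$ with
\[
Q^\sharp(z_j)=\sigma_j,\qquad|Q^\sharp|\le1-c\Delta^2,\qquad
\|Q^\sharp\|_1\le Cs/n.
\]
Take $\sigma_j=\bar c_j/|c_j|$. With probability at least $1-1/n$ over $\I$ and the
phases, the vectors $(z_j^t)_{t\in\I}$ are linearly independent, and there is a
polynomial $Q$ supported in $\I$ such that $Q-Q^\sharp$ has double zeros on
$\Omega$ and
\[
\|Q-Q^\sharp\|_\infty\le\eta:=C\sqrt{s/m}\,\log n,\qquad|\hat Q(t)|\le Cs/m.
\]
\end{prop}

In those papers $Q^\sharp$ is a combination, with bounded coefficients, of $s$
shifts of the squared Fej\'er kernel and of its normalized derivative. This gives
the bound on $\|Q^\sharp\|_1$. The polynomial $Q$ solves the same interpolation
problem with the sub-sampled kernel. The inverse of its interpolation matrix has
norm $O(n/m)$, which gives the bound on $\hat Q$. We work on this event, and assume
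also that $|\I|\le2m$.

Fix a power of two $k\le C\log n$ with $\eta^k\le s^{-C_0}$, for a large constant
$C_0$. Call a polynomial $F$ \emph{tame} if $|\hat F(t)|\le s^{Ck}\varpi(t)$, where
$\varpi$ is a probability vector on at most $m^{Ck}$ integers of modulus at most
$Ckn$, and $\varpi$ \emph{does not depend on the signal}. For example, $Q^k$ is
tame. Averaging or convolving the vectors $\varpi$ shows that sums of $s^C$ tame
polynomials, and products of boundedly many, are tame. Factors $k$ and $\log n$
are absorbed in $s^C$ below.

Put $\chi_{j,i}=(z/z_j)^{2^i}-1$. Dyadic exponents of this kind also underlie the
small lifts of \cite{FSP}. Given polynomials $\ell_j$ with
$\ell_j(z_l)=\delta_{jl}$, let $(e_\alpha)$ be the family
\begin{equation}\label{eq:gen}
1-\sum_j\ell_j,\qquad1-\sum_j\ell_j^2,\qquad
\ell_j\chi_{j,i}\quad(j\le s,\ 1\le2^i\le n).
\end{equation}
All its members vanish on $\Omega$. Put $\D=\sum_\alpha|e_\alpha|^2$.

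\begin{lem}[Compressed certificate]\label{lem:cert}
There are tame polynomials $\ell_j,v_1,v_2,H_{\alpha\alpha'}$ and a number
$\gamma=s^{-C}$ such that $\ell_j(z_l)=\delta_{jl}$,
$\|H_{\alpha\alpha'}\|_\infty\le s^C\eta^k$ and
\begin{equation}\label{eq:cert}
1-|Q|^{2k}=\gamma\D+(1-2\gamma)(|v_1|^2+|v_2|^2)
+\sum_{\alpha,\alpha'}e_\alpha e_{\alpha'}H_{\alpha\alpha'}.
\end{equation}
\end{lem}
\begin{IEEEproof}
\emph{Step 1: an identity with full support.} Bernstein's inequality for
derivatives gives $|Q-Q^\sharp|\le C\eta\Delta^2$. Hence $|Q|\le1$, and
$P=Q^k-(Q-Q^\sharp)^k$ satisfies
\[
|P|\le1-c\Delta^2,\qquad|P|\le k|Q^\sharp|,\qquad
\|Q^k-P\|_\infty\le\eta^k,\qquad|P|=1\text{ on }\Omega.
\]
Let $\ell_j^\sharp$ be half the difference of the polynomials $Q^\sharp$ for the
all-ones signs and for the signs with entry $j$ flipped. Then
$\ell^\sharp_j(z_l)=\delta_{jl}$, $\|\ell^\sharp_j\|_\infty\le1$ and
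$\|\ell^\sharp_j\|_1\le Cs/n$. Form $\D^\sharp$ from these polynomials. We have
$\|\D^\sharp-2\|_1\le s^C/n$, and Bernstein's inequality gives
$\D^\sharp\le s^C\Delta^2$. For a suitable $\gamma=s^{-C}$, the polynomial
\[
g=(1-|P|^2-\gamma\D^\sharp)/(1-2\gamma)
\]
therefore takes values in $[0,2]$, vanishes on $\Omega$, and has
$\|g-1\|_1\le s^C/n$.

Put $v_1^\sharp=g(3-g)/2$. Then $g-(v_1^\sharp)^2=g(4-g)(1-g)^2/4\ge0$. By the
Fej\'er--Riesz theorem this equals $|v_2^\sharp|^2$ for a polynomial $v_2^\sharp$
of degree at most $N=8kn$. Both $v_1^\sharp$ and $v_2^\sharp$ vanish on $\Omega$,
and both $|v_1^\sharp-1|$ and $|v_2^\sharp|$ are at most $|g-1|$.

\emph{Step 2: sampling.} By Hoeffding's inequality there is a list $(t_l)$ of
$M\le C\eta^{-2k}\log n\le m^{2k}$ integers of $[-N,N]$ with
\[
\Big\|\frac1M\sum_lz^{t_l}-\frac1{2N+1}\sum_{|t|\le N}z^t\Big\|_\infty\le\eta^k.
\]
For $F$ of degree at most $N$, let
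$\mathcal{S}F=\frac{2N+1}M\sum_l\hat F(t_l)z^{t_l}$. If $\|F\|_1\le s^C/n$, then
$\mathcal{S}F$ is tame. Moreover $\|\mathcal{S}F-F\|_\infty\le s^C\eta^k$, because
$\mathcal{S}F-F$ is the convolution of $(2N+1)F$ with the kernel above.

The matrix $(\mathcal{S}\ell^\sharp_j(z_l))$ is within $s^C\eta^k$ of the identity.
Inverting it gives tame $\ell_j$ with $\ell_j(z_l)=\delta_{jl}$. Subtracting
combinations of the $\ell_j$ from $1+\mathcal{S}(v_1^\sharp-1)$ and from
$\mathcal{S}v_2^\sharp$ gives tame $v_1,v_2$ that vanish on $\Omega$. Each of these
polynomials is uniformly within $s^C\eta^k$ of its counterpart in Step 1. Hence
\[
E=1-|Q|^{2k}-\gamma\D-(1-2\gamma)(|v_1|^2+|v_2|^2)
\]
is tame and $\|E\|_\infty\le s^C\eta^k$. It has double zeros on $\Omega$, as do the
nonnegative polynomials $1-|Q|^{2k}$, $\D$, $|v_1|^2$ and $|v_2|^2$.

\emph{Step 3: division.} Fix $j$. Let $F$ be a tame ordinary polynomial of degree
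less than $2^o\le Ckn$, and let $F^{[i]}$ be its remainder modulo $\chi_{j,i}$.
Then $F^{[i+1]}=F^{[i]}+\chi_{j,i}F_i$, where $(z/z_j)^{2^i}F_i$ is the part of
$F^{[i+1]}$ of degree at least $2^i$. Summing,
\begin{equation}\label{eq:div}
F=F(z_j)+\sum_{i<o}\chi_{j,i}F_i.
\end{equation}
Each $F_i$ is tame, since exponents are only reduced modulo $2^i$. The remainder
$F^{[i+1]}$ interpolates $F$ at $2^{i+1}$ equispaced points, and $F_i$ is a shifted
Fourier projection of it. Both operations have norm $O(\log n)$, so
$\|F_i\|_\infty\le C\|F\|_\infty\log^2n$.

Take for $F$ the product of $E$ with a power of $z$, and apply \eqref{eq:div} again
to each $F_i$. Since $F(z_j)=0$, all terms are quadratic in the $\chi_{j,i}$ except
$\sum_iF_i(z_j)\chi_{j,i}$. Iterating
$\chi_{j,i}=\frac12\chi_{j,i+1}-\frac12\chi_{j,i}^2$ turns this sum into quadratic
terms plus a multiple of $\chi_{j,o}$. That multiple vanishes because $F'(z_j)=0$.
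If $2^i>n$, then $\chi_{j,i}$ is the last binomial used in \eqref{eq:gen} times a
sum of $O(k)$ monomials.

Thus, for each $j$, $E$ is both a linear and a quadratic form in the $\chi_{j,i}$
with $2^i\le n$. The coefficients are tame and bounded by $s^C\eta^k$. Insert these
forms in the identity
\[
E=\sum_j\ell_j^2E+\Big(1-\sum_j\ell_j^2\Big)
\Big(\sum_j\ell_jE+\Big(1-\sum_j\ell_j\Big)E\Big)
\]
to obtain \eqref{eq:cert}.
\end{IEEEproof}

\begin{thm}[Exact recovery in reduced dimension]\label{thm:upper}
Let $s\ge\log n$, $Cs\log^2n\le m\le n$ and
$\vartheta=\log(m/(s\log^2n))/\log m$. To each pattern with $|\I|\le2m$ one can
associate a set $\J\supseteq\I\cup\llbracket0,2s-1\rrbracket$, independent of the
signal, with
\begin{equation}\label{eq:size}
|\J|\le\min\big\{m^{C/\vartheta}n^{1-c\vartheta},\ m^Cn^{C/\log\beta}\big\}
\end{equation}
and the following property. Take any $s$ frequencies separated by $5/n$, and
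nonzero amplitudes with independent uniform phases. With probability at least
$1-2/n$ over $\I$ and the phases, Program \eqref{eq:sdp} is tight, and every
minimizer has $x_t=x_t^\star$ for $0\le t<2s$. These samples determine the
frequencies and amplitudes by Prony's method.
\end{thm}
\begin{IEEEproof}
The polynomials $|H_{\alpha\alpha'}|^2$ are tame with a common vector $\varpi$.
List each $t$ exactly $\lceil m^{Ck}\varpi(t)\rceil$ times, and adjoin $0$. After
division by $s^{Ck}$, these polynomials have the form required in Lemma
\ref{lem:small}, with $m\le M\le m^{Ck}$. Given a constant $C_1$, we want a set
$\J_0$ such that every $\J_0$-positive functional satisfies
\begin{equation}\label{eq:goal}
\pE|H_{\alpha\alpha'}|^2\le s^{-2C_1}\pE1.
\end{equation}

For the first bound in \eqref{eq:size}, choose $k\le C/\vartheta$ with
$\eta^k\le m^{-C_2}$ for a large constant $C_2$. Then apply Lemma
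\ref{lem:small}(a) with $\kappa=m$.

For the second bound we may assume that $\beta$ exceeds a large constant.
Otherwise the bound exceeds $n$, and $\J=\llbracket0,n-1\rrbracket$ works by
\cite{TBSR}. Take $k=1$, so that
$\|H_{\alpha\alpha'}\|_\infty^2\le s^C/m\le m^{-1/2}$. Apply Lemma
\ref{lem:small}(b) with $\mu=m^{-1/2}$, $\varepsilon=s^{-C}$ and
$h=\lfloor\frac12\log_2\beta\rfloor$.

In either case let $\J=\mathcal{U}+\J_0$. Here $\mathcal{U}$ is a symmetric set of
at most $m^{Ck}$ integers, independent of the signal. It contains
$\I\cup\llbracket0,2s-1\rrbracket$ and the supports of all the tame polynomials
used below. This gives \eqref{eq:size}.

Let $(\lambda,u,x)$ be feasible with $\lambda\le\sum|c_j|$. Since $y\ne0$, we have
$\lambda>0$. Define $\pE z^t=u_t/\lambda$ and $X(F)=\sum_t\hat F(t)x_t$. Then
$\pE1=1$, and $|X(F)|^2\le\lambda^2\pE|F|^2$ for $F$ supported in $\J$. As
$X(Q)=\sum|c_j|$, repeated use of Cauchy--Schwarz gives
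\begin{equation}\label{eq:primal}
\pE|Q|^{2k}\ge(\pE|Q|^2)^k\ge\Big(\sum_j|c_j|/\lambda\Big)^{2k}\ge1.
\end{equation}
Each functional $F\mapsto\pE[|e_{\alpha'}|^2F]$ is $\J_0$-positive. By
\eqref{eq:goal},
\[
|\pE\,e_\alpha e_{\alpha'}H_{\alpha\alpha'}|\le
\big(\pE|e_\alpha|^2\;\pE|e_{\alpha'}H_{\alpha\alpha'}|^2\big)^{1/2}
\le s^{-C_1}\pE\D.
\]
There are at most $s^C$ pairs $(\alpha,\alpha')$. For $C_1$ large,
\eqref{eq:cert} therefore gives $1-\pE|Q|^{2k}\ge\frac\gamma2\pE\D\ge0$. Together
with \eqref{eq:primal}, this shows that $\lambda=\sum|c_j|$ and $\pE\D=0$.

It follows that $X$ vanishes on every monomial multiple of an $e_\alpha$ that is
supported in $\J$. Let $t\in\I\cup\llbracket0,2s-1\rrbracket$. By \eqref{eq:div}
applied to $z^t$, the polynomial
\[
z^t-\sum_jz_j^t\ell_j=\Big(1-\sum_j\ell_j\Big)z^t+\sum_j\ell_j(z^t-z_j^t)
\]
is a sum of tame multiples of this kind. Hence $x_t=\sum_jX(\ell_j)z_j^t$. Linear
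independence on $\I$ forces $X(\ell_j)=c_j$, which completes the proof.
\end{IEEEproof}

\section{Applications}\label{sec:app}

\subsection{Random sub-sampling}

\begin{cor}[Two thresholds]
Suppose that $\log s/\log\log n\to\infty$ and $Cs\log^2n\le m=n^{o(1)}$. Then
\eqref{eq:main} holds for fixed $\beta>1$. Moreover, with convergence in
probability,
\[
\frac{\log r^\star(\I,s)}{\log n}\to1\iff\beta\to1,\qquad\qquad
\frac{\log r^\star(\I,s)}{\log n}\to0\iff\beta\to\infty.
\]
\end{cor}
\begin{IEEEproof}
The lower bounds are Theorem \ref{thm:lower}. Random frequencies are
$5/n$-separated with probability $1-o(1)$, and $\vartheta=1-1/\beta-o(1)$. The upper
bounds then follow from Theorem \ref{thm:upper} and Markov's inequality, while
$r^\star\le n+1$ by \cite{TBSR}. The constants are absolute, so the two
equivalences follow by passing to subsequences.
\end{IEEEproof}

In the poly-logarithmic regime considered in \cite{FD}, take for instance
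$s=\lceil\log n\rceil$ and $m=\log^An$ with $A\ge2$. Theorem \ref{thm:lower}(b)
shows that every tight relaxation has dimension at least $n^{c/A}$. Theorem
\ref{thm:upper} provides one of dimension $n^{C/\log A}$ once $A>3$.

\subsection{Approximating the partial atomic norm}

The dependence on $\kappa$ in Theorem \ref{thm:norm} is sharp for
$\kappa\ge\log m$, up to the constant in the exponent and a factor $\log n$.

\begin{cor}
Let $\I$ be typical, $m\le n^{1/10}$ and $\log m\le\kappa\le\sqrt m$. The least
dimension $r$ of a relaxation with $\|\cdot\|_\B\le\kappa\|\cdot\|_K$ satisfies
\[
n^{1-C\log\kappa/\log m}\le r\le Cn^{1-c\log\kappa/\log m}\log n.
\]
\end{cor}
\begin{IEEEproof}
For the upper bound, apply Lemma \ref{lem:small}(a) to the list of differences of
elements of $\I$, and take $\J=\I\cup\J_0$. A feasible point of \eqref{eq:sdp}
satisfies $|X(F)|^2\le\lambda^2\pE|F|^2\le\kappa\lambda^2\|F\|_\infty^2$ for every
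$F$ supported in $\I$. By duality, $\|y\|_\B\le\sqrt\kappa\,\lambda$.
\end{IEEEproof}

Two points remain open. For large $\beta$, the exponent in \eqref{eq:main} is
located only between $c/\beta$ and $C/\log\beta$. For $s<\log^{10}m$, we exclude
small representations of the norm, but not small relaxations that are tight on
$s$-sparse signals. Finally, the lower bounds concern semidefinite relaxations, and
say nothing about the running time of other algorithms.

\end{document}
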